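# Logarithmic Tests: The Exponent of the Largest Testable Subclass

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of a finite class of functions can be kept if each function kept must be distinguished from the others by a short test. For $0\le\tau\le 1/2$ we prove that every class of $p$ functions has a subclass of $p^{H(\tau)-o(1)}$ functions in which tests of at most $\tau\log_2p$ inputs suffice. Here $H$ is the binary entropy function. The Boolean cube shows that this exponent is best possible. For each fixed $c$ we also construct arbitrarily large classes in which a subclass with average test size at most $c\log_2p$ has only $O(p/\log p)$ members.

## Introduction

Let $S$ be a class of $p$ functions from a common domain to $\{0,1\}$. A *test* for $f$ in $S$ is a set of inputs on which no other member of $S$ agrees with $f$. Write $\mathrm{AVG}(S)$ for the average, over $f\in S$, of the size of a smallest test. Logarithms are to base 2.

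Cherniavsky and Statman [3] studied tests through a two person game. They proved that some member of $S$ has a test of size at most $\lceil\log p\rceil$, and conjectured that $\mathrm{AVG}(S)\le\log p$. Tests were later studied as teaching sets [6] and witness sets [8]. Kushilevitz, Linial, Rabinovich and Saks [8] showed that the largest possible average has order $\sqrt p$, so the conjecture is false.

In this paper we determine how much of the conjecture can be recovered by passing to a subclass. Two earlier results bear directly on this. The partial identification theorem of Wigderson and Yehudayoff [12] implies that, for $\tau\le1$, some subclass of size $p^{\tau-o(1)}$ has tests of size $\tau\log p$. This is the best general bound that we know of. Cohen, Randriam and Zémor [4] showed that for one particular class, the Boolean cube, the right size is $p^{H(\tau)+o(1)}$ when $\tau\le 1/2$, where
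$$H(\tau)=-\tau\log\tau-(1-\tau)\log(1-\tau).$$

Our main result, Theorem 9, closes the gap between these exponents. For $0\le\tau\le1/2$, *every* class of $p$ functions, on any domain, has a subclass of size at least
$$p^{H(\tau)-O((\log\log p)^{-1/4})}$$
in which all members have tests of size at most $\tau\log p$. In particular, on a subclass of size $p^{1-o(1)}$ the conjectured bound can be asymptotically halved and made to hold for every member. No smaller constant is possible, even on average.

## Preliminaries

We first show that one cannot always keep a constant fraction of the class, whatever constant is placed in front of the logarithm.

**Theorem 1.** For every $c\ge1$ there are a constant $c'$ and arbitrarily large classes $S$ with the following property. If $p=|S|$, then every nonempty $F\subseteq S$ with $\mathrm{AVG}(F)\le c\log p$ has at most $c'p/\log p$ members.

**Proof:** Fix a positive integer $a$ with $2a>5c\log(6a+6)$. Take any integer $J\ge2$ and put $D=4aJ$. The number of vectors in $\mathbb Z^D$ with $\ell_1$-norm at most $4J$ is at most
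$$2^{4J}\binom{D+4J}{4J}<R:=(6a+6)^{4J}.$$
Choose a prime $N$ with $R<N\le2R$. For uniformly random $g\in\mathbb Z_N^D$, each nonzero such vector is orthogonal to $g$ with probability $1/N$. We can therefore fix $g$ orthogonal to none of them.

The domain is $P=\{0,\dots,J-1\}\times\mathbb Z_N\subseteq\mathbb Z\times\mathbb Z_N$. Put $e_k=(1,g_k)$, and write $w\preceq u$ if $u-w$ is a nonnegative integer combination of the $e_k$. This is a partial order. Define $f_u(w)=1$ exactly when $w\preceq u$, and let $S=\{f_u:u\in P\}$. Then $p=JN$ and
$$\log p\le5J\log(6a+6),\qquad\text{so}\qquad c\log p<D/2.$$

Call the points $v+je_k\in P$ with $j\ge1$ the $k$th *ray* from $v$. We claim that an input $w$ distinguishes $f_v$ from functions on at most one ray. Suppose that it does so for $v+je_k$ and $v+j'e_{k'}$, where $k\ne k'$. Then $w$ lies below both points but not below $v$. Hence
$$v-w=\sum_i b_ie_i-je_k=\sum_i b'_ie_i-j'e_{k'}$$
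with all $b_i,b_i'\ge0$. Both coefficient vectors have norm less than $2J$, so they are equal by the choice of $g$. The first is nonnegative outside position $k$ and the second outside position $k'$. Thus they are nonnegative everywhere, giving the contradiction $w\preceq v$.

For each $k$, the set $P$ splits into $N$ lines in direction $e_k$. Every member of $F$, except the highest on each line, has another member of $F$ on its $k$th ray. By the claim, the smallest tests in $F$ have total size at least $D(|F|-N)$. If their average is below $D/2$, then
$$|F|\le2N=2p/J\le10\log(6a+6)\,p/\log p.\qquad\blacksquare$$

The order $p/\log p$ cannot be lowered. This follows from the next lemma, which is a form of the result of [12].

**Lemma 2.** A class of $p$ functions can be partitioned into at most $\lfloor\log p\rfloor+1$ subclasses, in each of which every member has a test of size at most $\log p$.

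**Proof:** Let $s(f)$ be the largest integer $s$ for which there is a set $T$ of at most $s$ inputs on which at most $p2^{-s}$ members, including $f$, agree with $f$. Then $0\le s(f)\le\log p$. Take $s=s(f)$ and such a $T$. Suppose that $g$ agrees with $f$ on $T$ but not at $x$. By maximality, more than $p2^{-s-1}$ members agree with $f$ on $T\cup\{x\}$. So fewer than $p2^{-s-1}$ agree with $g$ there, and $s(g)>s(f)$. Thus $T$ is a test for $f$ among the functions with the same value of $s$. ∎

Applied to any $2^t$ members of a class, the lemma gives $2^t/(t+1)$ functions with tests of size $t$. Each test input accounts for one bit. To reach the exponent $H(\tau)$, each input must account for $H(\tau)/\tau\ge2$ bits.

## Definitions

We may assume that the domain is finite, since only one input is needed for each way of splitting the class.

**Definition 1:** A class is *$t$-testable* if each of its members has a test in that class of size at most $t$. We allow $t$ to be real. Let $\alpha(S,t)$ be the largest size of a $t$-testable subclass of $S$. Let $\chi(S,t)$ be the least number of $t$-testable subclasses into which $S$ can be partitioned.

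This is the fixed size testability of [3]. The quantity $\lceil\log\chi(S,t)\rceil$ is the number of bits that must be taken on trust before $t$ inputs can identify a function; compare the trusted information of [7].

**Definition 2:** Disjoint subclasses $V_1,V_2,\dots$ are *$w$-separated* if each function in any one of them has a set of at most $w$ inputs that distinguishes it from all functions in the others.

If the $V_i$ are $w$-separated and each $F_i\subseteq V_i$ is $t$-testable, then $\bigcup F_i$ is $(w+t)$-testable. Two examples show the mechanisms that we will use.

**Example 1 (the cube [4]):** For integers $0\le t\le n/2$,
$$\binom nt\le\alpha(\{0,1\}^n,t)\le(2t+1)\binom nt.$$
For the lower bound, take the vectors of weight $t$ and test each on its support. For the upper bound, let $F$ be $t$-testable and give each member a test of size exactly $t$. The members whose tests lie in a given set $Y$ of $2t$ inputs have distinct restrictions to $Y$, so there are at most $4^t$ of them. Averaging over $Y$ gives $|F|\binom{2t}t/\binom nt\le4^t$, and $\binom{2t}t\ge4^t/(2t+1)$.

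**Example 2 (thresholds):** The characteristic functions of the initial segments of a finite linear order contain no two-dimensional cube. Nevertheless they form a 2-testable class. Two adjacent inputs receive the same value from all but one function, so observing different values identifies that function.

## Testing on a Small Domain

In this section $S$ has $p\ge2$ members, $n=\log p$, and the domain has $K<2^\kappa$ inputs, where $\kappa$ is an integer. We imitate Example 1, replacing the support of a function by the set of inputs at which it was guessed wrongly.

Suppose that the inputs are divided into blocks $B_1,\dots,B_r$, some possibly empty. The *history* of $f$ at $x\in B_i$ is the restriction of $f$ to $B_1\cup\dots\cup B_{i-1}$. A *guess* assigns a bit to each pair consisting of an input and a history occurring at that input. Given a guess, let $M(f)$ be the set of inputs $x$ at which $f(x)$ differs from the bit assigned to $x$ and the history of $f$. The *profile* of $f$ is the sequence $(|M(f)\cap B_i|)_{i\le r}$.

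**Lemma 3.** The set $M(f)$ is a test for $f$ among the functions with the same profile.

**Proof:** Let $g\ne f$ have the same profile, and let $B_i$ be the first block on which they differ. They receive the same guessed bits on $B_i$. Hence $M(f)\cap B_i$ and $M(g)\cap B_i$ are different sets of equal size. At an input in the first and not the second, $f$ and $g$ differ. ∎

To have few profiles we need few blocks. The next lemma says that using few blocks loses little information. It is an instance of the entropy argument for random conditioning [9], [11]. Blocks of geometrically growing size are used in a similar way for parallel sampling in [2].

Let $q_x(f)$ be the fraction of functions taking the value $f(x)$ at $x$, among the members of $S$ with the same history at $x$ as $f$. Define the *cost* of $f$ to be $\sum_x\log(1/q_x(f))$.

**Lemma 4.** For every integer $m\ge1$ there is a division into $m\kappa$ blocks for which the average cost is at most $n(1+2/m)$.

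**Proof:** Add constant inputs until there are $m(2^\kappa-1)$ inputs. Put the inputs in a uniformly random order $x_1,x_2,\dots$, and let $f$ be uniform in $S$. Let $h_k$ be the entropy of $f(x_k)$ given $f(x_1),\dots,f(x_{k-1})$, averaged over the order. The chain rule gives $\sum h_k=n$. By symmetry, replacing $f(x_k)$ by any later $f(x_{k'})$ leaves this average unchanged. Since conditioning does not increase entropy, the sequence $h_k$ is nonincreasing.

Cut the order into runs numbered $0,\dots,\kappa-1$, where run $j$ consists of $m$ blocks of size $2^j$. A block of run $j$ occupying positions $a,\dots,b$ contributes $2^jh_a$ to the expected average cost. This exceeds $h_a+\dots+h_b$ by at most $2^j(h_a-h_b)$.

There is no excess in run 0. For $j\ge1$, the total excess in run $j$ is at most $2^jh_{a_j}$, where $a_j$ is its first position. The preceding run has $m2^{j-1}$ positions, each with $h_k\ge h_{a_j}$. So the excess is at most $2/m$ times the sum of the $h_k$ over the preceding run. The total excess is therefore at most $2n/m$.

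Choose an order that does at least as well as the expectation. Deleting the added inputs changes no cost. ∎

We next show that a function of cost at most $L$ is almost as easy to guess approximately as a string of $L$ fair bits. We use the exponential change of measure familiar from large deviations and rate distortion theory.

**Lemma 5.** Fix the blocks, an integer $L\ge1$, and an integer $0\le k\le L/2$. There is a distribution on guesses such that every $f\in S$ of cost at most $L$ satisfies
$$\Pr\big[\,|M(f)|\le k+7\sqrt L\,\big]\ge\frac{2^{-L}}{6L2^\kappa}\binom Lk.$$

**Proof:** We first describe how to guess one bit. Fix an input and a history, and let $q_0,q_1$ be the fractions of the functions with that history taking the values 0 and 1. For each $y\in[0,1]$ there are probabilities $a_0+a_1=1$ such that
$$a_v+(1-a_v)y\ \ge\ \Big(\frac{1+y}2\Big)^{\log(1/q_v)}\qquad\text{whenever }q_v>0.\tag{1}$$
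This is immediate if $y=1$ or some $q_v=1$. Otherwise put $\beta=1-\log(1+y)$. The right side of (1) is $q_v^\beta$, and concavity gives $q_0^\beta+q_1^\beta\le2^{1-\beta}=1+y$. The two numbers $\max\{0,(q_v^\beta-y)/(1-y)\}$ are each at most 1, and if both are positive their sum is at most 1. So they can be increased to probabilities satisfying (1).

Fix such probabilities, and call guessing $v$ with probability $a_v$ the *$y$-rule*. The 0-rule has $a_v=q_v$.

Put $y_j=j/L$. For $0\le j<L$ and $0\le i\le K$, let $P_{j,i}$ guess all bits independently, using the $y_{j+1}$-rule at the first $i$ inputs and the $y_j$-rule at the rest. Since $P_{j,K}=P_{j+1,0}$, this is a list of $LK+1\le L2^\kappa$ distributions. We use their uniform mixture. It suffices to show that, for each $f$ of cost at most $L$, one distribution in the list gives probability at least $2^{-L}\binom Lk/6$.

Fix $f$ and write $Z=|M(f)|$. Under each $P_{j,i}$, the variable $Z$ is a sum of independent Bernoulli variables, one for each input. For $0<z\le1$, *tilt* the distribution by the weight $z^Z/\mathbb E z^Z$. The summands remain independent, so the tilted variance of $Z$ is at most its tilted mean.

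We move through pairs consisting of a distribution and a value of $z$. For $j=0,\dots,L-1$ in turn:

1. Hold $P_{j,0}$ fixed and increase $z$ continuously from $y_j$ to $y_{j+1}$.
2. Hold $z=y_{j+1}$ fixed and step through $P_{j,1},\dots,P_{j,K}$.

At every moment, each input uses a $y$-rule with $z-1/L\le y\le z$. For such $y$ we have $1+y\ge(1+z)/(1+1/L)$. Multiplying (1) over the inputs and using the bound on the cost gives
$$\mathbb Ez^Z\ge\Big(\frac{1+z}{2(1+1/L)}\Big)^L\ge\frac13\,2^{-L}(1+z)^L\ge\frac13\,2^{-L}\binom Lkz^k.\tag{2}$$

The tilted mean tends to 0 at the start of this motion. Afterwards it changes continuously or by jumps of at most 1. Put $s=3\sqrt L$, so that $k+s+1\le s^2/2$ and $2s+1\le7\sqrt L$.

If the tilted mean never reaches $k+s$, use the last distribution. There $z=1$, so the tilt has no effect, and Chebyshev's inequality gives $\Pr[Z\le k+2s]\ge1/2$.

Otherwise, at some moment the tilted mean lies in $[k+s,k+s+1]$. Chebyshev's inequality then gives tilted probability at least $1/2$ to the event $k\le Z\le k+2s+1$. On this event $z^{-Z}\ge z^{-k}$. Its probability before tilting is therefore at least $\frac12z^{-k}\mathbb Ez^Z$, and (2) finishes the proof. ∎

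**Theorem 6.** There is an absolute constant $C$ with the following property. Let $S$ have $p\ge2$ members and fewer than $2^\kappa$ inputs, and put $n=\log p$. Then for $0\le\tau\le1/2$,
$$\log\alpha(S,\tau n)\ge nH(\tau)-C\sqrt{n\kappa}\,\log(2n).$$

**Proof:** We may assume $\kappa\le n$, since otherwise the right side is negative for $C\ge1$. Apply Lemma 4 with $m=\lceil\sqrt{n/\kappa}\rceil$. There are $r\le2\sqrt{n\kappa}$ blocks. Put $L=\lceil n(1+2/m)\rceil+1$, so that
$$n\le L\le n+2\sqrt{n\kappa}+2\le5n.$$
The average cost is at most $L-1$. By Markov's inequality, at least $p/L$ functions have cost at most $L$.

Let $k=\lfloor\tau n-7\sqrt L\rfloor$. We will use the estimate
$$nH(u/n)\le u\log(en/u)=O(\sqrt n\log(2n))\qquad\text{for }0\le u\le\min(n,17\sqrt n).\tag{3}$$
If $k<0$, then (3) with $u=\tau n$ reduces the theorem to $\alpha\ge1$.

Otherwise Lemma 5 applies. Some guess leaves at least $p\,2^{-L}\binom Lk/(6L^22^\kappa)$ functions with $|M(f)|\le\tau n$. These functions have at most $(2n)^r$ profiles. By Lemma 3,
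$$\log\alpha(S,\tau n)\ge\log\binom Lk-(L-n)-\kappa-\log(6L^2)-r\log(2n).$$
Each subtracted term is $O(\sqrt{n\kappa}\log(2n))$. Finally, since $H$ is concave and $H(0)=0$,
$$\log\binom Lk+\log(L+1)\ge LH(k/L)\ge nH(k/n)\ge nH(\tau)-nH(\tau-k/n).$$
The last term is bounded by (3) with $u=\tau n-k$. ∎

## Testing on an Arbitrary Domain

Theorem 6 says nothing when the number of inputs is a fixed power of $p$, as in Example 2. We show that if it cannot be applied usefully to part of the domain, then most functions take different values on a pair of inputs where few functions do. Moran, Shpilka, Wigderson and Yehudayoff [10] used such pairs to find one function with a short test in a class of small VC dimension. We need many functions at once, and we make no assumption on the dimension.

Let $\mu$ be the uniform probability measure on $S$. The first lemma extracts separated pieces from a cover by small sets. Its sampling step is standard in work on unique coverage [5].

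**Lemma 7.** Let $|S|=2^n$, where $n$ is an integer, and let $j_0\ge2$ be an integer. Suppose that a family of subsets, each of measure less than $2^{-j_0}$, covers more than half of $S$. Then for some integer $j$ with $j_0<j\le n$ there are at least $2^j/(16j^2)$ sets $E_i$ in the family, and subsets $V_i\subseteq E_i$, such that
$$\mu(V_i)\ge\frac{2^{-j}}{8j^2},\qquad V_i\cap E_{i'}=\emptyset\quad(i\ne i').$$

**Proof:** Cover the union greedily by sets $E_1,E_2,\dots$, each time maximizing the newly covered part $A_i$. The measures $\mu(A_i)$ are nonincreasing and sum to more than $1/2$. Group the indices by the integer $j$ for which $2^{-j}\le\mu(A_i)<2^{1-j}$. Every such $j$ satisfies $j_0<j\le n$. Since $\sum_{j\ge3}j^{-2}<1/2$, there is a group $I$ for which $W=\bigcup_{i\in I}A_i$ has measure at least $j^{-2}$. Clearly $|I|\le2^j$.

All of $W$ was uncovered when the first set of this group was chosen. By the greedy rule,
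$$\mu(E_i\cap W)<2^{1-j}\le2\mu(A_i)\qquad(i\in I).$$
So a member of $W$ belongs on average to at most two sets of the group.

Keep each index of $I$ independently with probability $1/2$. A member lying in $d\ge1$ sets of the group lies in exactly one kept set with probability $d2^{-d}\ge2^{-d}$. By convexity, some outcome covers at least a quarter of $W$ exactly once.

For a kept index $i$, let $V_i$ consist of the members of $W$ lying in $E_i$ and in no other kept set. These pieces have total measure at least $1/(4j^2)$. Discarding those of measure below $2^{-j}/(8j^2)$ removes at most $1/(8j^2)$. Each piece has measure below $2^{1-j}$, so at least $2^j/(16j^2)$ remain. ∎

For an integer $b$, put
$$\varepsilon=b^{-2},\qquad\delta=2^{-b^3},\qquad\ell_0=b^8,\qquad n_0=4^{\ell_0}.$$

**Lemma 8.** The following holds for all $b$ larger than an absolute constant. Let $0<\tau\le1/2$, and suppose that $\gamma=H(\tau)-\varepsilon$ is positive. Let $|S|=2^n$, where $n>n_0$ is an integer. Then for some integer $1\le\ell\le n$, the class $S$ contains at least $2^{\gamma\ell}$ subclasses that are $\tau\ell$-separated and have at least $2^{n-\ell}$ members each.

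**Proof:** A set $X$ of inputs partitions $S$ into *cells* according to the restrictions of the functions to $X$. Call a cell *large* if its measure exceeds $2^{-\ell_0}$, and *small* otherwise. The *signature* of an input $x$ lists its majority value on each large cell, with ties resolved as 0. A function is *exceptional* for $x$ if it lies in a large cell and does not take the listed value at $x$.

Start with $X$ empty. While there is an input whose exceptional functions have measure at least $\delta$, add it to $X$ and recompute the cells. Each function exceptional for the added input has its cell at least halved. This can happen to a given function at most $\ell_0$ times, because its cell is then small. So the process stops with
$$|X|\le\ell_0/\delta<2^{2b^3}.$$
At that point the exceptional functions of every input have measure below $\delta$.

*Case 1: the small cells have total measure at least $\delta$.* Each small cell has measure in $[2^{-\ell},2^{1-\ell})$ for an integer $\ell_0\le\ell\le n$. For some $\ell$, the cells in this range have total measure at least $\delta/\ell^2$. If their number is $2^{n'}$, then
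$$\ell-b^3-1-2\log\ell\le n'\le\ell.$$
Regard these cells as functions on $X$ and apply Theorem 6 with $\kappa=2b^3$. We obtain $\tau\ell$-separated cells, each of measure at least $2^{-\ell}$. The logarithm of their number is at least
$$\ell H(\tau)-\Big(b^3+1+2\log\ell+C\sqrt{2b^3\ell}\,\log(2\ell)\Big).$$
For $\ell\ge b^8$, the expression in parentheses is $O(\ell\,b^{-5/2}\log b)$. This is at most $\varepsilon\ell$ for large $b$, as required.

In the remaining cases the small cells have total measure below $\delta$. There are fewer than $2^{\ell_0}$ large cells, and hence fewer than $2^{2^{\ell_0}}$ signatures. Choose one representative input for each signature that occurs. Let $x^*$ be the representative with the same signature as $x$, and put
$$E_x=\{f\in S:f(x)\ne f(x^*)\},\qquad U=\bigcup_xE_x.$$
A member of $E_x$ lies in a small cell or is exceptional for $x$ or for $x^*$. Thus $\mu(E_x)<3\delta$.

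*Case 2: $\mu(U)\le1/2$.* A function outside $U$ is determined by its values on the representatives. Apply Theorem 6 to $2^{n-1}$ such functions, restricted to the representatives, with $\kappa=2^{\ell_0}<\sqrt n$. This gives a $\tau n$-testable subclass whose size has logarithm at least
$$nH(\tau)-1-Cn^{3/4}\log(2n).$$
Since $n>4^{b^8}$, this is at least $\gamma n$ for large $b$. Take $\ell=n$ and use the members of the subclass as singletons.

*Case 3: $\mu(U)>1/2$.* Apply Lemma 7 to the sets $E_x$ with $j_0=b^3-2$. The inputs $x$ and $x^*$ distinguish any member of $E_x$ from every nonmember. So the resulting pieces $V_i$ are 2-separated. Put
$$\ell=\min\{n,\ j+\lceil\log(8j^2)\rceil\}.$$
Then $\ell\ge j>b^3-2$. Each piece is nonempty and has measure at least $2^{-j}/(8j^2)$, so it has at least $2^{n-\ell}$ members.

For large $b$, the logarithm of the number of pieces is at least
$$j-4-2\log j\ \ge\ \ell-8-4\log j\ \ge\ (1-\varepsilon)\ell\ \ge\ \gamma\ell.$$
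Also $H(\tau)>b^{-2}$ implies $\tau\ge b^{-5/2}$ for large $b$. Hence $\tau\ell\ge2$, and the pieces are $\tau\ell$-separated. ∎

**Theorem 9.** There is an absolute constant $C'$ with the following property. Let $p\ge4$, let $0\le\tau\le1/2$, and put $\eta=C'(\log\log p)^{-1/4}$. Every class $S$ of $p$ functions satisfies
$$\alpha(S,\tau\log p)\ge p^{H(\tau)-\eta},\qquad\chi(S,\tau\log p)\le p^{1-H(\tau)+\eta}.$$
Both exponents are best possible: some class $S$ of $p$ functions satisfies
$$\alpha(S,\tau\log p)\le(2\log p+4)\,p^{H(\tau)},\qquad\chi(S,\tau\log p)\ge\frac{p^{1-H(\tau)}}{2\log p+4}.$$

**Proof:** For the first assertion we may assume that $p$ is large, by increasing $C'$. Let $b$ be the largest integer with $4b^8\le\log\log p$. Then
$$\varepsilon=O((\log\log p)^{-1/4}),\qquad n_0\le\sqrt{\log p}.$$
Put $\gamma=H(\tau)-\varepsilon$. If $\gamma\le0$, the bounds $\alpha\ge1$ and $\chi\le p$ suffice. So assume $\gamma>0$, and keep $b$ fixed.

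We show by induction on the integer $n\ge0$ that every class $V$ of size $2^n$ satisfies
$$\alpha(V,\tau n)\ge2^{\gamma(n-n_0)}.$$
For $n\le n_0$ a single function suffices. For $n>n_0$, apply Lemma 8 and trim each of its subclasses to size $2^{n-\ell}$. By induction, each contains a $\tau(n-\ell)$-testable subclass of size at least $2^{\gamma(n-\ell-n_0)}$. There are at least $2^{\gamma\ell}$ of these, and they are $\tau\ell$-separated. Their union is $\tau n$-testable and has the required size.

Rounding down to a power of two, we see that any class of size $1\le p'\le p$ contains a $(\tau\log p)$-testable subclass of size at least $(p')^\gamma2^{-n_0-1}$. Taking $p'=p$ proves the bound on $\alpha$.

Such a subclass contains at least the fraction $p^{\gamma-1}2^{-n_0-1}$ of the class from which it is taken. Repeatedly removing one therefore exhausts $S$ in at most
$$1+2^{n_0+1}p^{1-\gamma}\ln p$$
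steps. This proves the bound on $\chi$.

For the second assertion, take any $p$ vectors in $\{0,1\}^n$, where $n=\lceil\log p\rceil$. Example 1 with $t=\lfloor\tau\log p\rfloor$ gives
$$\alpha(S,\tau\log p)\le(n+1)2^{nH(\tau)}\le(2\log p+4)\,p^{H(\tau)}.$$
Finally, $\chi\ge p/\alpha$. ∎

The theorem holds for functions with any range. Replace each input $x$ by the inputs $(x,y)$, with value 1 when $f(x)=y$. Testing at $x$ reveals at least as much as testing at $(x,y)$.

We return to the conjecture of [3].

**Corollary 10.** As $p\to\infty$, every class of $p$ functions has a subclass $F$ of size $p^{1-o(1)}$ in which every member has a test of size at most $(\frac12+o(1))\log|F|$. The constant $\frac12$ cannot be lowered, even if only $\mathrm{AVG}(F)$ is to be bounded.

**Proof:** The first statement is Theorem 9 with $\tau=1/2$. For the second, fix $\tau<1/2$ and let $F\subseteq\{0,1\}^n$ have $\mathrm{AVG}(F)\le\tau n$. By Markov's inequality, at least $|F|/(n+1)$ members have tests of size at most $\tau n+1$. They form a $(\tau n+1)$-testable class. Example 1 gives $|F|\le2^{(H(\tau)+o(1))n}$, and $H(\tau)<1$. ∎

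## Conclusions

We have found the exponent of the largest subclass that is guaranteed to have tests of size $\tau\log p$. It is $H(\tau)$ for $\tau\le1/2$, and therefore 1 for all larger $\tau$. For each fixed $\tau\ge1$, Theorem 1 and Lemma 2 show more precisely that the factor lost in the worst case has order $\log p$.

We do not know the true size of the error term in Theorem 9. The cube is not exactly extremal. At $\tau=1/2$ it keeps a fraction of order at least $1/\sqrt{\log p}$, while the classes of Theorem 1 keep only $O(1/\log p)$. It remains possible that the factor $p^\eta$ can be replaced by a power of $\log p$.

Our error terms are also too large to give information about tests of constant size. That question is closer to the study of unavoidable patterns in set systems [1], [13].
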